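# MINIMAX RATES AND THE CURVATURE CONDITION IN NONPARAMETRIC INSTRUMENTAL VARIABLES QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

### Abstract

We study instrumental variables estimation of a quantile regression function in the spectral setting of Horowitz and Lee (2007). In that setting the eigenvalues of the linearized problem decrease polynomially and the function lies in the range of the adjoint operator. We replace their small-curvature condition with a one-sided condition that has a positive margin. The joint density must be Lipschitz in the outcome, but it may have any Hölder smoothness compatible with the eigenvalues. For a fixed margin, we construct an estimator whose mean-square error has the exact minimax order. With exogenous covariates, this rate can be strictly faster than that of Horowitz and Lee. We also find the exact order of the smallest margin that permits uniformly consistent estimation, which shows that the curvature condition cannot simply be dropped. The lower bounds require sufficiently large constants in the definition of the model and exclude one boundary case.

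JEL Codes: C13, C14, C26

Key words: Endogenous variable, minimax rate, nonlinear inverse problem, source condition, method of multipliers

## 1. Introduction

Instrumental variables make it possible to estimate quantile effects when an explanatory variable is endogenous. This paper asks how accurately the function $g$ can be estimated in the model

$$Y=g(X)+U, \tag{1.1}$$

$$P(U\le 0\mid W=w)=q. \tag{1.2}$$

Here $q\in(0,1)$ is given, $W$ is the instrument, and no parametric form is imposed on $g$. We observe $n$ independent copies of $(Y,X,W)$.

Chernozhukov and Hansen (2005) study identification of $g$. Horowitz and Lee (2007), hereafter HL, study rates of convergence. We use the numbering of their May 2006 version. Let $T$ be the derivative at $g$ of the operator that identifies $g$. Let $\lambda_j$ be the eigenvalues of $T^*T$, $b_j$ the corresponding Fourier coefficients of $g$, and $r$ the smoothness of the joint density. HL's Theorem 2 gives the rate $n^{-(2\beta-1)/(2\beta+\alpha)}$, in probability, for the squared $L_2$ error of a Tikhonov estimator. Its assumptions include the following.

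(i) $\lambda_j\gtrsim j^{-\alpha}$ and $|b_j|\lesssim j^{-\beta}$, with $\beta-1/2\le\alpha<2\beta-1$.

(ii) $r\ge(2\beta+\alpha-1)/2$.

(iii) $L\|\omega\|<1$, where $g=T^*\omega$ and $L$ bounds the curvature of the operator. This is HL's (3.4) in the form (6.3) used in their proof.

HL ask whether a condition like (iii) is needed and whether their rate is optimal when $1<\alpha<2$. There is also a more basic difficulty. Proposition 1 below shows that (i) forces $r\le(\alpha-1)/2$, so no distribution satisfies both (i) and (ii).

We retain $\alpha<2\beta-1$ and Lipschitz continuity of the density in $y$. We remove (ii) and the restriction $\alpha\ge\beta-1/2$. We replace (iii) with a one-sided inequality that has a margin $\gamma>0$. It holds if $L\|\omega\|\le1-\gamma$, and it can also hold when $L\|\omega\|$ is arbitrarily large. Suppose that $\lambda_j\lesssim j^{-\alpha_0}$, which is automatic for $\alpha_0=1+2r$. We obtain three results, whose lower bounds require large enough class constants and exclude one boundary case (Assumption 5).

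1. Uniformly consistent estimation with margin $\gamma_n$ is possible if and only if $\gamma_nn^{r/(2r+1)}\to\infty$. Thus, in the uniform sense of HL's theorem, (iii) cannot be omitted.

2. For fixed $\gamma$, the minimax mean-square error has exact order $n^{-\kappa}$, where
$$\kappa=\min\left\{\frac{2\beta-1}{2\beta-1+\alpha+\alpha/\alpha_0},\ \frac{2r}{2r+1+\bar r}\right\},\qquad \bar r=\min(r,1). \tag{1.3}$$
This determines when HL's rate is attainable. It is never attainable if $1<\alpha\le2$.

3. Both results extend to models with exogenous covariates, where HL's restrictions on the exponents can be compatible. Whenever they are, our rate for a fixed margin is strictly faster than theirs.

Other research on (1.1)–(1.2) restricts the nonlinearity in different ways. Chen and Pouzo (2012) obtain rates for penalized sieve estimators under a local comparison of the criterion with its linearization. Gagliardini and Scaillet (2012) prove asymptotic normality with a Sobolev penalty. Dunker, Florens, Hohage, Johannes, and Mammen (2014) analyze a Newton method under a tangential cone condition. Dunker (2021) uses a Lipschitz derivative and a spectral source condition, and is the closest of these papers to our setting. Chen, Chernozhukov, Lee, and Newey (2014) show that injectivity of the derivative does not by itself give local identification. Feng et al. (2026) bound the residual of the moment equation for a neural network estimator.

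For mean regression, minimax rates are given by Hall and Horowitz (2005) and Chen and Reiss (2011). Shen et al. (2025) allow exogenous covariates and obtain upper and lower bounds that do not match in general. Efromovich and Koltchinskii (2001) show, for linear problems, that errors in an estimated operator can determine the rate. The second term in (1.3) is an effect of this kind.

Our one-sided condition is a variational inequality of the type introduced by Hofmann, Kaltenbacher, Pöschl, and Scherzer (2007). Our estimator refines a Tikhonov estimator with the augmented Lagrangian of Hestenes (1969) and Powell (1969), which Frick and Grasmair (2012) analyze for linear ill-posed problems. Each refinement uses a small number of estimated instruments and an unsmoothed moment condition. This is what makes (ii) unnecessary.

Section 2 defines the estimator for scalar $X$ and $W$, and Section 3 states its properties. Section 4 treats the multivariate model. Section 5 concludes, and Section 6 contains the proofs.

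## 2. The Estimator

Let $(X,W)$ take values in $[0,1]^2$. Let $f$ be the density of $(Y,X,W)$, and put $F(y,x,w)=\int_{-\infty}^yf(v,x,w)dv$. We write $\|\cdot\|$ for the $L_2$ norm or the operator norm. Let $\mathcal G$ be the set of measurable functions bounded in absolute value by a constant $B$. Define

$$(\mathcal A\varphi)(w)=\int F[\varphi(x),x,w]dx-qf_W(w),\qquad (T_\varphi v)(w)=\int f[\varphi(x),x,w]v(x)dx.$$

The model states that $\mathcal Ag=0$. Write $T=T_g$.

Divide the line into cells $[ih,(i+1)h)$. Let $\Pi_h(x,x')$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\lceil r\rceil$ on each cell. For variables in $[0,1]$, $1/h$ is an integer and the last cell is closed. The kernel is bounded by $C/h$ and vanishes unless its arguments share a cell. The projection approximates a function of Hölder smoothness $r$ with uniform error $O(h^r)$.

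Let $k_n=\lceil\log n\rceil$. Choose disjoint subsamples: $I_0$ of size $n_0=\lfloor n/2\rfloor$, and $I_k,I_k'$ of size $n_k=\lfloor n/(8k^2)\rfloor$ for $k=1,\dots,k_n$. Fix a countable set $\mathcal G_0$ of step functions that is $L_2$-dense in $\mathcal G$. By a minimizer we mean the first admissible element of $\mathcal G_0$ whose criterion value is within $1/n$ of the infimum.

*Initial estimator.* Put $\delta_n=n^{-r/(2r+1)}$, $h_0=1/\lceil n^{1/(2r+1)}\rceil$, and

$$(\hat{\mathcal A}_0\varphi)(w)=\frac1{n_0}\sum_{i\in I_0}\Pi_{h_0}(w,W_i)\int[1\{Y_i\le\varphi(x)\}-q]\Pi_{h_0}(x,X_i)dx. \tag{2.1}$$

Let $\tilde g$ minimize $\|\varphi\|^2+\delta_n^{-1}\|\hat{\mathcal A}_0\varphi\|^2$.

*Refinements.* Let $h,h_y,t,J$ be tuning parameters. Define

$$\hat f_k(y,x,w)=\frac1{n_k}\sum_{i\in I_k}\Pi_{h_y}(y,Y_i)\Pi_h(x,X_i)\Pi_h(w,W_i), \tag{2.2}$$

and define $\check f_k$ in the same way from $I_k'$. Set $\hat g_{k_n+1}=\tilde g$. For $k=k_n,k_n-1,\dots,1$, carry out three steps.

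Step 1. Let $\hat T$ have kernel $\hat f_k[\hat g_{k+1}(x),x,w]$ and singular system $\hat T\hat\phi_j=\hat\sigma_j\hat\psi_j$, with $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$. Retain the indices $j\le J$ for which $\hat\sigma_j\ge t$. Let $\hat P$ project onto the span of the retained $\hat\psi_j$, and put
$$\hat\omega=\sum_{j\text{ retained}}\hat\sigma_j^{-1}\langle\hat g_{k+1},\hat\phi_j\rangle\hat\psi_j.$$

Step 2. Form
$$(\hat{\mathcal A}_k\varphi)(w)=\frac1{n_k}\sum_{i\in I_k'}[1\{Y_i\le\hat g_{k+1}(X_i)\}-q]\Pi_h(w,W_i)+\int\!\!\int_{\hat g_{k+1}(x)}^{\varphi(x)}\check f_k(y,x,w)\,dy\,dx. \tag{2.3}$$

Step 3. Subject to $\|\varphi-\tilde g\|<\delta_n^{1/4}$, let $\hat g_k$ minimize
$$\|\varphi\|^2-2\langle\hat\omega,\hat{\mathcal A}_k\varphi\rangle+kt^{-2}\|\hat P\hat{\mathcal A}_k\varphi\|^2. \tag{2.4}$$

The estimator is $\hat g=\hat g_1$.

## 3. Theoretical Properties

This section first determines when uniformly consistent estimation is possible. It then gives the minimax rate.

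### 3.1 Consistency

The $C^r$ norm of a function is the largest of the supremum norms of its derivatives of orders $0,\dots,\lceil r\rceil-1$ and the Hölder constants, with exponent $r+1-\lceil r\rceil$, of those of the highest order. Fix $r>0$ and exponents satisfying

$$1+2r\le\alpha_0\le\alpha<2\beta-1. \tag{3.1}$$

**Assumption 1:** $g\in\mathcal G$ and $\mathcal Ag=0$.

**Assumption 2:** (a) $f$, $F$, and $f_{XW}$ have $C^r$ norms at most $M$. (b) $\|f(y,x,\cdot)-f(y',x,\cdot)\|\le L|y-y'|$ for all $x,y,y'$.

**Assumption 3:** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T^*T$. For some choice of corresponding orthonormal eigenvectors, $g=\sum_jb_j\phi_j$ and
$$C_0^{-1}j^{-\alpha}\le\lambda_j\le C_0j^{-\alpha_0},\qquad|b_j|\le C_0j^{-\beta}\qquad(j\ge1).$$

Put $\psi_j=\lambda_j^{-1/2}T\phi_j$ and $\omega=\sum_jb_j\lambda_j^{-1/2}\psi_j$. Then $g=T^*\omega$ and $\|\omega\|^2\le C_0^3\sum_jj^{\alpha-2\beta}<\infty$.

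**Assumption 4:** For a given $\gamma\in(0,1/2]$ and all $\varphi\in\mathcal G$,
$$\|\varphi\|^2-\|g\|^2-2\langle\omega,\mathcal A\varphi\rangle\ge\gamma\|\varphi-g\|^2. \tag{3.2}$$

The bound in Assumption 1 is automatic for large $B$, because $|g|\le M\|\omega\|$. Smoothness of $F$ and $f_{XW}$ follows from that of $f$ if $Y$ is bounded. HL's proofs use such smoothness implicitly. Assumption 2(b) is the pointwise form of HL's (3.3), and it follows from 2(a) when $r\ge1$. It gives

$$\|T_\varphi-T\|\le L\|\varphi-g\|,\qquad\|\mathcal A\varphi-T(\varphi-g)\|\le(L/2)\|\varphi-g\|^2. \tag{3.3}$$

The left side of (3.2) equals $\|\varphi-g\|^2-2\langle\omega,\mathcal A\varphi-T(\varphi-g)\rangle$. Hence Assumption 4 holds if $L\|\omega\|\le1-\gamma$. More generally, it holds if

$$\frac{\partial}{\partial y}\int f(y,x,w)\omega(w)dw\le1-\gamma\quad\text{for all $x$ and almost all }|y|\le B. \tag{3.4}$$

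For example, let $X$ and $W$ have uniform marginals. Let $Y$ be independent of them, with $q$-quantile 1 and a positive density $p$ that is nonincreasing on $[-B,B]$. Then $g=1$, $\omega=1/p(1)$, and (3.4) holds. Yet $L\|\omega\|\ge\sup|p'|/p(1)$ can be arbitrarily large.

We do not assume that $\mathcal A\varphi=0$ has only one solution. By (3.2), $g$ is the unique solution of smallest norm in $\mathcal G$.

The next result applies the familiar relation between smoothness of a kernel and its singular values (see Dunker et al. 2014, Section 3.1).

**Proposition 1:** Assumption 2(a) implies $\lambda_j\le Cj^{-1-2r}$, where $C$ depends only on $M$ and $r$.

Thus the upper bound on $\lambda_j$ in Assumption 3 is no restriction when $\alpha_0=1+2r$ and $C_0$ is large. Moreover, the lower bound on $\lambda_j$ requires $\alpha\ge1+2r$, which is incompatible with HL's Assumption 5(b).

Let $\mathcal H(\gamma)$ be the set of distributions satisfying Assumptions 1–4, with all other constants fixed. For a distribution $H$, let $L_H$ be the smallest constant for which Assumption 2(b) holds. Our lower bounds use the subset $\mathcal H^*(\gamma)\subset\mathcal H(\gamma)$ on which

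- $g$ is the only solution of $\mathcal A\varphi=0$ in $L_2$;
- $T$ is injective;
- $L_H\|\omega\|\le1-\gamma$.

The following assumption is needed only for the lower bounds.

**Assumption 5:** $B\ge2$, and $M,L,C_0$ exceed a constant that depends only on $q,r,\alpha_0,\alpha,\beta$. If $r$ is an integer, then $\alpha>1+2r$.

Below, $\inf_{g_n}$ is taken over all estimators.

**Theorem 1:** Let (3.1) hold.

(a) There is a constant $C$, independent of $n$ and $\gamma$, such that
$$\sup_{H\in\mathcal H(\gamma)}E_H\|\tilde g-g\|^2\le C\delta_n/\gamma.$$

(b) Under Assumption 5, for every $D>0$,
$$\liminf_{n\to\infty}\ \inf_{g_n}\sup_{H\in\mathcal H^*(D\delta_n)}E_H\|g_n-g\|^2>0.$$

Consequently, under Assumption 5, uniformly consistent estimation over $\mathcal H(\gamma_n)$ or $\mathcal H^*(\gamma_n)$ is possible if and only if $\gamma_n/\delta_n\to\infty$.

In particular, the strict inequality $L_H\|\omega\|<1$ does not suffice for uniform consistency. The distributions used in part (b) have $b_j=0$ for all $j\ge2$, so no value of $\beta$ removes the problem. The reason is that $g=T_g^*\omega$ is an implicit equation for $g$. When the derivative in (3.4) is close to 1, this equation permits rapidly oscillating solutions.

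### 3.2 Rate of Convergence

Let $\kappa$ be as in (1.3).

**Assumption 6:** $h=1/\lceil n^{1/(2r+1+\bar r)}\rceil$, $h_y=h^{\bar r}$, $t=n^{-\kappa\alpha/(4\beta-2)}$, and $J=\lceil t^{-2/\alpha_0}\rceil$.

These choices do not involve $M$, $L$, $C_0$, or $\gamma$.

**Theorem 2:** Let (3.1) and Assumption 6 hold. For each fixed $\gamma$,
$$\sup_{H\in\mathcal H(\gamma)}E_H\|\hat g-g\|^2=O(n^{-\kappa}).$$

**Theorem 3:** Let (3.1) and Assumption 5 hold. Then
$$\liminf_{n\to\infty}\ n^{\kappa}\inf_{g_n}\sup_{H\in\mathcal H^*(1/2)}E_H\|g_n-g\|^2>0.$$

Since $\mathcal H^*(1/2)\subset\mathcal H(\gamma)$, the rate in Theorem 2 is minimax. The first term in (1.3) comes from sampling error in the moment condition. The second is the rate for estimating the bivariate function $\int f(y,x,w)\omega(w)dw$.

HL's rate is therefore attainable exactly when
$$\alpha_0=\alpha\quad\text{and}\quad\frac{2r}{2r+1+\bar r}\ge\frac{2\beta-1}{2\beta+\alpha}.$$
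For $r\ge1$, the inequality is $r\ge(2\beta-1)/(\alpha+1)$. In HL's range $\alpha\ge\beta-1/2$, it holds whenever $r\ge2$.

If $1<\alpha\le2$, then (3.1) gives $r\le(\alpha-1)/2\le1/2$, and
$$\kappa\le\frac{2r}{3r+1}\le\frac{2(\alpha-1)}{3\alpha-1}\le\frac{\alpha}{2\alpha+1}<\frac{2\beta-1}{2\beta+\alpha}.$$
So no estimator attains HL's rate in the range of $\alpha$ that they left open.

## 4. Multivariate Model

Now consider
$$Y=g(X,Z)+U,\qquad P(U\le0\mid W,Z)=q,$$
where $X,W\in[0,1]^\ell$ and $Z\in[0,1]^m$, with $\ell\ge1$ and $m\ge0$. Fix $z$. As in HL, the target is $g(\cdot,z)$, and the loss is its squared $L_2$ error. Define $\mathcal A$ and $T_\varphi$ from the density of $(Y,X,W,Z)$ evaluated at $z$. Put $d=\ell+m$, $\tau=2r/(2r+m)$, and

$$\kappa=\min(\kappa_1,\kappa_2),\qquad\kappa_1=\frac{\tau(2\beta-1)}{2\beta-1+\alpha+\tau\alpha/\alpha_0},\qquad\kappa_2=\frac{2r}{2r+d+\bar r}. \tag{4.1}$$

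The estimator uses product kernels. The summands in (2.1), (2.2), and the first term of (2.3) are multiplied by $\Pi_{h_0}(z,Z_i)$, $\Pi_h(z,Z_i)$, and $\Pi_{h_z}(z,Z_i)$, respectively. These factors equal 1 if $m=0$. Take

$$\delta_n=n^{-r/(2r+d)},\quad h_0^{-1}=\lceil n^{1/(2r+d)}\rceil,\quad h^{-1}=\lceil n^{1/(2r+d+\bar r)}\rceil,\quad h_z^{-1}=\lceil(n/J)^{1/(2r+m)}\rceil.$$

Define $h_y$, $t$, and $J$ as in Assumption 6, with the new $h$ and $\kappa$.

### 4.1 Consistency

Replace (3.1) with
$$1+2r/\ell\le\alpha_0\le\alpha<2\beta-1. \tag{4.2}$$
Proposition 1 holds with exponent $1+2r/\ell$. Define $\mathcal H(\gamma)$ and $\mathcal H^*(\gamma)$ as before, imposing Assumption 2(a) jointly in all arguments and the other conditions at $z$.

**Assumption 5′:** $B\ge2$, and $M,L,C_0$ exceed a constant that depends only on $q,r,\alpha_0,\alpha,\beta,\ell,m$. If $r$ is an integer, then $\alpha>1+2r/\ell$.

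**Theorem 4:** Let (4.2) hold. Then, with $\delta_n=n^{-r/(2r+d)}$:

(a) $\sup_{\mathcal H(\gamma)}E_H\|\tilde g-g\|^2\le C\delta_n/\gamma$, where $C$ is independent of $n$ and $\gamma$.

(b) Under Assumption 5′, $\liminf_n\inf_{g_n}\sup_{\mathcal H^*(D\delta_n)}E_H\|g_n-g\|^2>0$ for every $D>0$.

### 4.2 Rate of Convergence

**Theorem 5:** Let (4.2) hold, and let $\kappa$ be as in (4.1).

(a) For each fixed $\gamma$, $\sup_{\mathcal H(\gamma)}E_H\|\hat g-g\|^2=O(n^{-\kappa})$.

(b) Under Assumption 5′, $\liminf_nn^\kappa\inf_{g_n}\sup_{\mathcal H^*(1/2)}E_H\|g_n-g\|^2>0$.

The exponent in HL's Theorem 5 is $\tau(2\beta-1)/(2\beta+\alpha)$. Their Assumption 5′ requires $2r+m\ge\ell(2\beta+\alpha-1)$. This can be compatible with (4.2), for example at $(\ell,m,r,\alpha,\beta)=(1,14,3,9,6)$. With the automatic value $\alpha_0=1+2r/\ell$, their requirement implies
$$\frac{\tau\alpha}{\alpha_0}=\frac{2r}{2r+\ell}\cdot\frac{\ell\alpha}{2r+m}<1,\qquad(2r+m)(\alpha+1)>(\ell+1)(2\beta-1).$$
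The first inequality shows that $\kappa_1$ exceeds HL's exponent, and the second shows that $\kappa_2$ does. For a fixed margin, Theorem 5 thus gives a strictly faster rate.

## 5. Conclusions

We have found the minimax rate for quantile instrumental variables regression under polynomial spectral conditions and a one-sided curvature condition. We have also found the order of the curvature margin at which uniform consistency is lost.

The rate is attained by a new estimator, and we make no claim that HL's estimator attains it. Our tuning parameters depend on $r,\alpha_0,\alpha,\beta$, and we have not studied computation or finite-sample performance. The case $\alpha\ge2\beta-1$ is not covered, nor are the lower bounds when $r$ is an integer and $\alpha=1+2r/\ell$.

## 6. Mathematical Appendix: Proofs of Theorems

We prove Theorems 4 and 5. Theorems 1–3 are the case $\ell=1$, $m=0$. The argument $z$ is usually suppressed, and $n$ is taken sufficiently large. The positive constants $C$ and $c$ are uniform over the class. Only in Section 6.3 may they depend on $\gamma$. We write $(u\otimes v)\varphi=u\langle v,\varphi\rangle$.

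### 6.1 Proof of Proposition 1

On $[0,1]^\ell$, $\Pi_h$ has rank $N\asymp h^{-\ell}$. Smoothness of $f$ in $w$ implies that $T-\Pi_hT$ has Hilbert–Schmidt norm at most $Ch^r$. Therefore
$$N\lambda_{2N}\le\sum_{j>N}\lambda_j\le Ch^{2r}\le CN^{-2r/\ell}.$$
Monotonicity of $\lambda_j$ gives $\lambda_j\le Cj^{-1-2r/\ell}$. Q.E.D.

### 6.2 Proof of Theorem 4(a)

**Lemma 6.1:** Let $\Delta_0=\sup_{\varphi\in\mathcal G_0}\|\hat{\mathcal A}_0\varphi-\mathcal A\varphi\|$. For each $p\ge2$, $E\Delta_0^p\le C_p\delta_n^p$.

*Proof:* Write $\Pi=\Pi_{h_0}$. To obtain $E\hat{\mathcal A}_0\varphi$, apply $\Pi$ to $F-qf_{XWZ}$ in $(x,w,z)$ with $y$ fixed, set $y=\varphi(x)$, and integrate over $x$. The bias is therefore at most $Ch_0^r\le C\delta_n$, uniformly in $\varphi$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere in the range of $\Pi$, with $\log|\mathcal N|\le Ch_0^{-\ell}$. For $u\in\mathcal N$, put $c_i(u)=n_0^{-1}u(W_i)\Pi(z,Z_i)$. With independent standard normal variables $\xi_i$, define
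$$D_u=\sup_\varphi\left|\int\sum_i\xi_ic_i(u)[1\{Y_i\le\varphi(x)\}-q]\Pi(x,X_i)dx\right|.$$
By symmetrization and the comparison of Rademacher and Gaussian sums (Ledoux and Talagrand 1991, Chapters 4 and 6), the $p$th moment of the supremum of the stochastic error is at most $C_pE\max_uD_u^p$.

Condition on the data, and let $\sigma^2=\max_u\sum_ic_i(u)^2$. Move the supremum inside the integral, order the observations by $Y_i$, and apply Doob's inequality. This gives
$$E_\xi D_u\le C\int\Big[\sum_ic_i(u)^2\Pi(x,X_i)^2\Big]^{1/2}dx\le Ch_0^{-\ell/2}\sigma.$$
Because $\int|\Pi(x,X_i)|dx\le C$, $D_u$ is a $C\sigma$-Lipschitz function of $\xi$. Gaussian concentration gives $P_\xi(D_u>E_\xi D_u+C\sigma s)\le e^{-s^2/2}$. A union bound then yields $E_\xi\max_uD_u^p\le C_p(h_0^{-\ell}\sigma^2)^{p/2}$.

Among observations with $Z_i$ in the cell of $z$, let $N^*$ be the largest number whose $W_i$ share a cell. On each cell, $\sup u^2\le Ch_0^{-\ell}\int u^2$, where the integral is over that cell. Hence $\sigma^2\le Cn^{-2}h_0^{-\ell-2m}N^*$. There are $O(n)$ counts. Each is binomial with mean at most $Mnh_0^d$, and $nh_0^d\asymp\delta_n^{-2}$. Chernoff's inequality gives $E(N^*)^{p/2}\le C_p(nh_0^d)^{p/2}$. Thus $E\max_uD_u^p\le C_p(nh_0^d)^{-p/2}\le C_p\delta_n^p$. Q.E.D.

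*Proof of Theorem 4(a):* We use the comparison argument of Engl, Kunisch, and Neubauer (1989). Approximating $g$ by elements of $\mathcal G_0$ shows that
$$\|\tilde g\|^2+\delta_n^{-1}\|\hat{\mathcal A}_0\tilde g\|^2\le\|g\|^2+\delta_n^{-1}\Delta_0^2+n^{-1}.$$
Also,
$$2|\langle\omega,\mathcal A\tilde g\rangle|\le\delta_n^{-1}\|\hat{\mathcal A}_0\tilde g\|^2+\delta_n\|\omega\|^2+2\|\omega\|\Delta_0.$$
Substitution in (3.2) gives
$$\gamma\|\tilde g-g\|^2\le\delta_n^{-1}(\Delta_0+\delta_n\|\omega\|)^2+n^{-1}. \tag{6.1}$$
Apply Lemma 6.1. Q.E.D.

### 6.3 Proof of Theorem 5(a)

Put $\nu=(2\beta-1)/\alpha>1$ and $\eta=n^{-\kappa_2/2}$. The choices of tuning parameters imply
$$t^{2\nu}=n^{-\kappa},\qquad h^{2r}\asymp\frac1{nh_yh^d}\asymp\eta^2\le t^{2\nu},\qquad(J/n)^\tau\le Ct^{2\nu+2}. \tag{6.2}$$
The last inequality follows from $\kappa\le\kappa_1$.

**Lemma 6.2:** Let $k\le k_n$, and let $\hat f$ be $\hat f_k$ or $\check f_k$. Define $\hat T_\varphi$ from $\hat f$ as $T_\varphi$ is defined from $f$. For nonrandom $\varphi\in\mathcal G$ and $u$ with $\|u\|\le1$:

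(a) $E\|(\hat T_\varphi-T_\varphi)u\|^2+E\|(\hat T_\varphi-T_\varphi)^*u\|^2\le Ck^2\eta^2$.

(b) $P(\|\hat T_\varphi-T_\varphi\|>\eta\log^2n)\le1/n$.

(c) There is a random variable $\Lambda$ with $E\Lambda^2\le Ck^2\eta^2$ such that, simultaneously for all $\varphi'\in\mathcal G$,
$$\left|\iint\!\int_{g(x)}^{\varphi'(x)}(\hat f-f)(y,x,w)u(w)\,dy\,dx\,dw\right|\le\Lambda\|\varphi'-g\|.$$

*Proof:* Assumption 2 gives
$$\sup_{y,x}\|(E\hat f-f)(y,x,\cdot)\|\le Ch^r.$$
If $r<1$, the projection in $y$ is controlled by Assumption 2(b), since $h_y=h^r$. The bias thus satisfies all three bounds, and it remains to treat $\hat f-E\hat f$.

The operator $\hat T_\varphi$ is the average of $n_k$ independent copies of
$$K=\Pi_h(z,Z)\,\Pi_h(\cdot,W)\otimes\chi,\qquad\chi(x)=\Pi_{h_y}(\varphi(x),Y)\Pi_h(x,X).$$
The Cauchy–Schwarz inequality gives
$$\langle\chi,u\rangle^2\le C\int|\Pi_h(x,X)|\,\Pi_{h_y}(\varphi(x),Y)^2u(x)^2dx.$$
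Also,
$$\|\Pi_h(\cdot,W)\|^2\le Ch^{-\ell},\qquad\|K^*u\|^2=\Pi_h(z,Z)^2\|\chi\|^2(\Pi_hu)(W)^2.$$
Since $f\le M$, it follows that
$$\|K\|+\|EK^*K\|+\|EKK^*\|\le C/(h_yh^d)\le Cn\eta^2.$$
This proves (a).

For (b), note that all realizations of $K$ act between fixed spaces of dimension $O(n)$. We use Theorem 1.6 of Tropp (2012). It states that independent centered $d_1\times d_2$ matrices $K_i$ with $\|K_i\|\le a$ satisfy
$$P\Big(\Big\|\sum K_i\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big[-\frac{s^2/2}{v+as/3}\Big],$$
where $v=\max(\|\sum EK_iK_i^*\|,\|\sum EK_i^*K_i\|)$. Take $s=\frac12n_k\eta\log^2n$. Because $n_k\ge cn/\log^2n$, the bound is at most $Cn\exp(-c\log^2n)$. This proves (b).

For (c), fix $x$ and define
$$\Gamma(s)=\int(\hat f-E\hat f)[g(x)+s,x,w]u(w)dw,\qquad A(s)=\frac1s\int_0^s\Gamma(s')ds'.$$
With $v=(n_kh_yh^d)^{-1}$, we have $E\Gamma(s)^2\le Cv$. Since $\Gamma$ is a polynomial of bounded degree on cells of length $h_y$,
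$$E\sup_{|s|\le h_y}A(s)^2\le Ch_y^{-1}\int_{-2h_y}^{2h_y}E\Gamma(s)^2ds\le Cv.$$

Next, $\int_0^s\Pi_{h_y}(g(x)+s',Y)ds'$ is bounded by $C$. It vanishes unless $|Y-g(x)|\le|s|+h_y$. Hence $EA(s)^2\le Cvh_y/|s|$ for $|s|\ge h_y$. Using $sA'=\Gamma-A$, we obtain
$$E\sup_{h_y\le s\le2B}A(s)^2\le EA(h_y)^2+2\int_{h_y}^{2B}E|AA'|\,ds\le Cv\Big(1+\int_{h_y}^\infty h_y^{1/2}s^{-3/2}ds\Big)\le Cv.$$
Negative $s$ is treated in the same way. Now integrate $\sup_{|s|\le2B}A(s)^2$ over $x$ and apply the Cauchy–Schwarz inequality. Since $v\le Ck^2\eta^2$, this proves (c). Q.E.D.

The next lemma adapts the singular-subspace argument of Wedin (1972). It requires no gaps between eigenvalues.

**Lemma 6.3:** Let $\hat T$ and $\hat P$ be as in Step 1. Suppose that $\Delta=\|\hat T-T\|\le1$, and put $\rho=\min\{1,(\nu-1)/2\}$. Then
$$\|\omega-\hat P\omega\|\le C(t+\Delta)^\rho,\qquad\|T^*(\omega-\hat P\omega)\|\le C[t^\nu+\Delta(t+\Delta)^\rho].$$

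*Proof:* Put $s=2[(1+C_0^{1/2})t+\Delta]$. A discarded singular value is either less than $t$ or at most $\lambda_{J+1}^{1/2}+\Delta$. Let $\hat Q$ project onto the span of the retained $\hat\phi_j$. Then $(I-\hat P)\hat T=\hat T(I-\hat Q)$, and this operator has norm at most $s/2$. It follows that $\|T^*(I-\hat P)\|\le s$.

For even $i\ge0$, define
$$v_i=\sum_{\lambda_j\ge s^2}b_j\lambda_j^{-(i+1)/2}\psi_j,\qquad x_i=\|(I-\hat P)v_i\|.$$
For odd $i$, use $\phi_j$ and $\hat Q$ in place of $\psi_j$ and $\hat P$. Then $v_i=Tv_{i+1}$ for even $i$ and $v_i=T^*v_{i+1}$ for odd $i$. Consequently,
$$x_i\le(s/2)x_{i+1}+\Delta\|v_{i+1}\|,\qquad\|v_{i+1}\|\le s^{-i}\|v_1\|.$$
Iteration gives $x_0\le2\Delta\|v_1\|$.

Since $\rho<\nu-1$, Assumption 3 gives
$$\|v_1\|^2\le s^{2\rho-2}\sum_jb_j^2\lambda_j^{-1-\rho}\le Cs^{2\rho-2}.$$
It also gives
$$\|\omega-v_0\|^2\le C\sum_{j>(C_0s^2)^{-1/\alpha}}j^{\alpha-2\beta}\le Cs^{2\nu-2}.$$
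Therefore $\|\omega-\hat P\omega\|\le C(s^{\nu-1}+\Delta s^{\rho-1})$, which implies the first claim. For the second, multiply by $s$ and use $s^\nu\le C(t^\nu+\Delta^{1+\rho})$. Q.E.D.

*Proof of Theorem 5(a):* Let $\mathcal E=\{\|\tilde g-g\|<\delta_n^{1/4}\}$. By (6.1), Lemma 6.1 with large $p$, and Markov's inequality, $P(\mathcal E^c)\le C/n$.

Put $e_k=\|\hat g_k-g\|$. On $\mathcal E$, every $e_k$ is at most $2\delta_n^{1/4}$, and $g$ is a limit of admissible points in Step 3. Fix $k$, work on $\mathcal E$, and let $E_k$ denote expectation conditional on the subsamples used earlier.

Write $a=t^2/k$, $u=\hat P\omega$, $\xi=\hat P\hat{\mathcal A}_kg$, and $\hat\xi=\hat P\hat{\mathcal A}_k\hat g_k$. The criterion (2.4) is continuous in $L_2$. Comparing $\hat g_k$ with $g$ gives
$$\begin{aligned}\|\hat g_k\|^2-\|g\|^2-2\langle u,\hat\xi-\xi\rangle&\le2\langle\hat\omega-u,\hat\xi-\xi\rangle+a^{-1}(\|\xi\|^2-\|\hat\xi\|^2)+n^{-1}\\&\le2a\|\hat\omega-u\|^2+2a^{-1}\|\xi\|^2+n^{-1}.\end{aligned}$$
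The function $u$ is independent of the subsample $I_k'$, and $\|u\|\le C$. Lemma 6.2(c) therefore gives $|\langle u,\hat\xi-\xi-\mathcal A\hat g_k\rangle|\le\Lambda e_k$, with $E_k\Lambda^2\le Ck^2\eta^2$. Together with (3.2) and (3.3), this yields
$$\gamma e_k^2\le2a\|\hat\omega-u\|^2+\frac2a\|\xi\|^2+\frac1n+2\big[\Lambda+\|T^*(\omega-u)\|\big]e_k+L\|\omega-u\|e_k^2. \tag{6.3}$$
We bound the terms in turn.

First, $\langle\omega,\hat\psi_j\rangle=\hat\sigma_j^{-1}\langle\hat T^*\omega,\hat\phi_j\rangle$ for retained $j$. Thus $t\|\hat\omega-u\|\le\|\hat g_{k+1}-\hat T^*\omega\|$. Using $g=T^*\omega$, (3.3), and Lemma 6.2(a), we get
$$aE_k\|\hat\omega-u\|^2\le Ck^{-1}(e_{k+1}^2+k^2\eta^2). \tag{6.4}$$

Second, let $\hat M$ be the first term of (2.3). Let $\check T_\varphi$ be formed from $\check f_k$, and put $\varphi_s=\hat g_{k+1}+s(g-\hat g_{k+1})$. Because $\mathcal Ag=0$,
$$\xi=\hat P(\hat M-\mathcal A\hat g_{k+1})+\hat P\int_0^1(\check T_{\varphi_s}-T_{\varphi_s})(g-\hat g_{k+1})ds.$$
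Condition also on the subsample $I_k$. Since $\hat P\Pi_h=\hat P$, the only bias in the first term comes from smoothing in $z$. That bias is $O(h_z^r)$, and it is zero if $m=0$. The first term has at most $J$ coordinates, each with variance at most
$$n_k^{-1}E[\hat\psi_j(W)^2\Pi_{h_z}(z,Z)^2]\le C/(n_kh_z^m).$$
Its mean square is therefore at most $Ck^2(J/n)^\tau$. By Lemma 6.2(a), the second term has mean square at most $Ck^2\eta^2e_{k+1}^2$. Now (6.2) gives
$$a^{-1}E_k\|\xi\|^2\le Ck^3(n^{-\kappa}+t^{2\nu-2}e_{k+1}^2). \tag{6.5}$$

Third, by Lemma 6.2(b), $\Delta\le Le_{k+1}+\eta\log^2n$ except on an event of conditional probability at most $1/n$. Off that event, $t+\Delta\le n^{-c}$, so Lemma 6.3 gives
$$L\|\omega-u\|\le\gamma/2,\qquad\|T^*(\omega-u)\|^2\le C(n^{-\kappa}+n^{-c}e_{k+1}^2). \tag{6.6}$$
On the exceptional event, $e_k^2\le4B^2$.

Substitute (6.4)–(6.6) in (6.3), and use $2ve_k\le\gamma e_k^2/4+4v^2/\gamma$ for the term that is linear in $e_k$. For large $n$, $k^3t^{2\nu-2}+n^{-c}\le1/k$ for all $k\le k_n$. Hence $m_k=E(e_k^21_{\mathcal E})$ satisfies
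$$m_k\le Ck^3n^{-\kappa}+Cm_{k+1}/k.$$
Iteration gives
$$m_1\le n^{-\kappa}\sum_{k\ge1}\frac{C^kk^3}{(k-1)!}+4B^2\frac{C^{k_n}}{k_n!}=O(n^{-\kappa}).$$
Finally, $E\|\hat g-g\|^2\le m_1+4B^2P(\mathcal E^c)$, and $\kappa<1$. Q.E.D.

### 6.4 Proofs of Theorems 4(b) and 5(b)

We use the following consequence of Assouad's lemma (Tsybakov 2009, Theorem 2.12). Suppose that distributions indexed by $\theta\in\{0,1\}^N$ satisfy
$$\|g_\theta-g_{\theta'}\|^2\ge c\epsilon^2N^{-1}\sum_j|\theta_j-\theta_j'|.$$
Suppose also that the $\chi^2$ divergence for one observation is at most $1/n$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator has maximum mean-square error at least $c'\epsilon^2$.

We build three such families from common ingredients. The small constants $c_0,c_1,c_2$ are chosen in that order.

*The operator.* Take a sufficiently smooth periodized tensor wavelet basis $\{w_j\}$ of $L_2[0,1]^\ell$ (Daubechies 1992). It is orthonormal and has $w_1=1$. Its levels $\mathcal L_i=\{j:2^{i\ell}<j\le2^{(i+1)\ell}\}$ satisfy
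$$\sum_{j\in\mathcal L_i}|D^\mu w_j|\le C2^{i(\ell/2+|\mu|)},\qquad|\mu|\le\lceil r\rceil. \tag{6.7}$$
Obtain $\{\tilde w_j\}$ by rotating each level with an orthogonal discrete cosine matrix, whose entries are $O(2^{-i\ell/2})$. Put $\sigma_j=c_1j^{-\alpha/2}$ and
$$R=\sum_{j\ge2}\sigma_jw_j\otimes\tilde w_j.$$
Denote its kernel by $R(x,w)$. The null space of $R$ consists of the constants, and functions in its range have mean zero.

By (6.7), the derivatives of order $|\mu|$ of the level-$i$ part of the kernel are at most
$$C\big(\max_{j\in\mathcal L_i}\sigma_j\big)2^{i(\ell/2+|\mu|)}\le Cc_12^{i(|\mu|-r)}. \tag{6.8}$$
Hence the kernel has $C^r$ norm at most $Cc_1$. For noninteger $r$, this follows by splitting the sum at the level where $2^{-i}$ is comparable to the distance between the two arguments. For integer $r$, Assumption 5′ supplies an additional geometrically decreasing factor in (6.8).

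*The outcome densities.* Choose smooth positive densities $p^0,p^1$ with bounded derivatives that agree outside a compact set and both have $q$-quantile 1. Require that

- $p^0=c_0$ on $[0,2]$;
- $p^1(y)=c_0y$ on $[3/4,5/4]$, and $|(p^1)'|\le c_0$ on $[0,2]$;
- both first derivatives are at most $c_0/4$ in absolute value outside $[0,2]$.

This is possible for small $c_0$, because the remaining mass can be spread over long intervals.

Let $S$ be smooth and compactly supported, with $0\le S\le1$ and $S=1$ on $[0,2]$. For $\vartheta\in(0,1]$, put
$$p=(1-\vartheta)p^1+\vartheta p^0,\qquad\bar p=S+(1-S)p^0.$$
Let $G$ and $\bar G$ be their integrals from $-\infty$. The ratio $p/\bar p$ is bounded away from zero and infinity, uniformly in $\vartheta$.

*The distributions.* Let $\zeta(x,z')$ have mean zero in $x$. Set $g=1+\zeta$ and
$$F(y,x,w,z')=G(y)+\bar G(y)R(x,w)+V(y)\zeta(x,z')-Q(y)(R\zeta)(w,z')-a_0S(y). \tag{6.9}$$
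We use two specifications.

Type I: $V(y)=\vartheta c_0(y-1)S[1+(y-1)/h_y]$, $Q(y)=yS(y)$, and $a_0=(1+\vartheta)c_0\|\zeta\|^2/2$. Here $|\zeta|\le h_y\le1$, and $\|\zeta(\cdot,z')\|$ is constant in $z'$.

Type II: $\vartheta=1$, $V=0$, $Q=S$, and $a_0=0$.

Suppose that $c_1$, $\sup|\zeta|$, and $\sup|V''\zeta|$ are sufficiently small. Then $f=\partial_yF\ge p/2$ is a density, and $f_{WZ}=1$. Moreover,
$$\partial_yf=p'+V''\zeta\ \text{ for }y\in[0,2],\qquad|\partial_yf|\le c_0/3\ \text{ otherwise}. \tag{6.10}$$

For Type I, set $y=g(x,z')$ in (6.9) and integrate over $x$. The five terms give
$$q+(1-\vartheta)c_0\|\zeta\|^2/2,\qquad R\zeta,\qquad\vartheta c_0\|\zeta\|^2,\qquad-R\zeta,\qquad-a_0.$$
Their sum is $q$. For Type II the sum is $q+R\zeta-R\zeta=q$. Thus the quantile restriction holds at every $z'$.

*Identification.* Suppose that $\mathcal A\varphi=0$. The function $\mathcal A\varphi$ is a constant plus the mean-zero function $R[\bar G(\varphi)-\zeta\int Q(\varphi)]$, so both vanish. Therefore
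$$\bar G(\varphi)=\text{constant}+\zeta\int Q(\varphi),\qquad\int G(\varphi)=q+O(\sup|\zeta|).$$
Because $G\circ\bar G^{-1}$ is Lipschitz, $G(\varphi)=q+O(\sup|\zeta|)$ almost everywhere. Hence $\varphi$ takes values in $[3/4,5/4]$, where $\bar G$ has slope 1. It follows that $\varphi=v+\zeta\int Q(\varphi)$, with $v=\int\varphi$.

This means $\varphi=vg$ for Type I and $\varphi=v+\zeta$ for Type II. In both cases $\int\mathcal A\varphi$ is strictly increasing in $v$, because $f>0$ and $g>0$. Thus $v=1$ and $\varphi=g$.

Below, $\Psi$ is smooth and compactly supported, with $0\le\Psi\le1$ and $\Psi(0)=1$. Take $\Psi=1$ if $m=0$. Within each family, the densities differ only on a fixed compact set of $y$ values. Their $\chi^2$ divergence is therefore at most $C$ times their squared $L_2$ distance.

*Families of Type I.* Differentiation of (6.9) gives
$$f[g(x),x,w]=c_0g(x)+R(x,w)-(R\zeta)(w).$$
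Equivalently,
$$T=(c_0\,1\otimes1+R)(I+1\otimes\zeta-\zeta\otimes1).$$
The second factor is the identity plus a skew-adjoint operator of norm $\|\zeta\|\le1$. Thus $T$ is injective, and $\sigma_j^2\le\lambda_j\le2\sigma_j^2$ for $j\ge2$.

Also, $T^*1=c_0g$ and $Tg=c_0\|g\|^2$. For small $c_1$, $g$ is therefore a first eigenfunction of $T^*T$. Assumption 3 holds with $b_j=0$ for $j\ge2$, and
$$\omega=1/c_0. \tag{6.11}$$

Let $h=2^{-i}\le h_y$. Arrange the level-$i$ wavelets in disjoint pairs $(w_j,w_{j'})$. Writing $\Psi_h=\Psi[(z'-z)/h]$, define
$$\zeta_\theta(x,z')=\epsilon h^{\ell/2}\sum_{\text{pairs}}[\cos(\theta_j\Psi_h)w_j(x)+\sin(\theta_j\Psi_h)w_{j'}(x)].$$
Its $L_2$ norm in $x$ depends on neither $\theta$ nor $z'$. At $z'=z$, it has the separation required by Assouad's lemma. By (6.7),
$$|D^\mu\zeta_\theta|\le C\epsilon h^{-|\mu|},\qquad|D^\mu R\zeta_\theta|\le C\epsilon h^{\ell(\alpha-1)/2-|\mu|}\le C\epsilon h^{r-|\mu|}.$$
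So the $C^r$ norms in Assumption 2(a) are at most $C(1+\vartheta\epsilon h^{-r})$.

Changing one coordinate of $\theta$ changes $\zeta$ by at most $C\epsilon^2h^d$ in squared $L_2(dx\,dz')$ norm. Furthermore, $\int(V')^2\le C\vartheta^2h_y$, and $R$ has squared norm at most $Ch^{\ell\alpha}$ on level $i$. Neighboring distributions thus satisfy
$$\chi^2\le C\epsilon^2h^d(\vartheta^2h_y+h^{\ell\alpha}). \tag{6.12}$$

*Proof of Theorem 4(b):* Take
$$\vartheta=D\delta_n,\qquad h\asymp n^{-1/(2r+d)},\qquad h_y=1,\qquad\epsilon=c_2.$$
Then $\vartheta\epsilon h^{-r}\le CDc_2$. Since $\ell\alpha\ge2r$, (6.12) gives $n\chi^2\le Cc_2^2(D^2+1)$. Choose $c_2$, depending on $D$, so that both bounds are at most 1 and the smallness requirements above hold.

Here $V''=0$ on $[0,2]$, so (6.10) gives $L_H\le(1-\vartheta)c_0$. By (6.11), $L_H\|\omega\|\le1-D\delta_n$. The family lies in $\mathcal H^*(D\delta_n)$, and Assouad's lemma gives a lower bound of $cc_2^2$. Q.E.D.

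*Proof of Theorem 5(b):* To obtain the exponent $\kappa_2$, use Type I with
$$\vartheta=1,\qquad h\asymp n^{-1/(2r+d+\bar r)},\qquad h_y=h^{\bar r},\qquad\epsilon=c_2h^r.$$
Then $|\zeta|\le Cc_2h_y$ and $|V''\zeta|\le Cc_2$. Since $h^{\ell\alpha}\le h_y$, (6.12) gives $n\chi^2\le Cc_2^2$. For small $c_2$, (6.10) and (6.11) give $L_H\|\omega\|\le1/3$. The family lies in $\mathcal H^*(1/2)$, and the lower bound is $c\epsilon^2\asymp n^{-\kappa_2}$.

To obtain $\kappa_1$, use Type II. Choose $i$ so that $N=2^{i\ell}$ and $N_0=\lfloor N^{\alpha_0/\alpha}\rfloor$ satisfy $N_0\asymp n^{\kappa_1/(2\beta-1)}$. In the definition of $R$, replace $\sigma_j$ with
$$\sigma=c_1N_0^{-\alpha/2}\qquad\text{for }N_0<j\le2^\ell N.$$
The new sequence is nonincreasing, and $cj^{-\alpha}\le\sigma_j^2\le Cj^{-\alpha_0}$. By the left side of (6.8), the modification has $C^r$ norm at most $C\sigma N^{1/2+r/\ell}$. This is at most $Cc_1$ by (4.2). Define
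$$\zeta_\theta=\epsilon N^{-1/2}\Psi[(z'-z)/h_z]\sum_{j\in\mathcal L_i}\theta_j\tilde w_j,\qquad\epsilon=c_2N_0^{1/2-\beta},\qquad h_z^{2r}=N_0^{1-2\beta-\alpha}.$$

We have $\|\zeta\|/\sigma\to0$, because $\alpha<2\beta-1$. Since $\zeta=\sigma^{-2}R^*R\zeta$ and the kernel of $R$ is bounded, $\sup|\zeta|\to0$ as well. By (6.7), $R\zeta$ has $C^r$ norm at most $C\epsilon\sigma(2^{ir}+h_z^{-r})\le C$. So Assumption 2 holds.

Here $T=c_0\,1\otimes1+R$, which is injective. The function $\zeta$ lies in the eigenspace of $T^*T$ for $\sigma^2$, whose indices include $N_0+1,\dots,2N_0$. Choose its basis so that $\zeta$ has equal coefficients at these indices and no others. These coefficients are at most $C\epsilon N_0^{-1/2}\le CN_0^{-\beta}$. Hence Assumption 3 holds.

Moreover, $L_H\le c_0/3$ and $\|\omega\|^2=c_0^{-2}+\|\zeta\|^2/\sigma^2\to c_0^{-2}$. The family therefore lies in $\mathcal H^*(1/2)$ for large $n$. Neighboring distributions satisfy
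$$n\chi^2\le Cn\epsilon^2\sigma^2N^{-1}h_z^m\le Cc_2^2\,nN_0^{-(2\beta-1+\alpha)/\tau-\alpha/\alpha_0}\le Cc_2^2.$$
For small $c_2$, Assouad's lemma gives the lower bound $c\epsilon^2\asymp n^{-\kappa_1}$. The larger of the two bounds has order $n^{-\kappa}$. Q.E.D.

## REFERENCES

Chen, X., V. Chernozhukov, S. Lee, and W.K. Newey (2014). Local identification of nonparametric and semiparametric models. *Econometrica*, 82, 785-809.

Chen, X. and D. Pouzo (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica*, 80, 277-321.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27, 497-521.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica*, 73, 245-261.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. Philadelphia: SIAM.

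Dunker, F. (2021). Adaptive estimation for some nonparametric instrumental variable models with full independence. *Electronic Journal of Statistics*, 15, 6151-6190. For the quantile model, see the earlier versions of arXiv:1511.03977.

Dunker, F., J.-P. Florens, T. Hohage, J. Johannes, and E. Mammen (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *Journal of Econometrics*, 178, 444-455.

Efromovich, S. and V. Koltchinskii (2001). On inverse problems with unknown operators. *IEEE Transactions on Information Theory*, 47, 2876-2894.

Engl, H.W., K. Kunisch, and A. Neubauer (1989). Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems*, 5, 523-540.

Feng, X., X. Jiang, Y. Jiao, L. Kang, and J. Liu (2026). Conditional diffusion for nonparametric instrumental variable quantile regression. arXiv:2608.08204.

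Frick, K. and M. Grasmair (2012). Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities. *Inverse Problems*, 28, 104005.

Gagliardini, P. and O. Scaillet (2012). Nonparametric instrumental variable estimation of structural quantile effects. *Econometrica*, 80, 1533-1562.

Hall, P. and J.L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 33, 2904-2929.

Hestenes, M.R. (1969). Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, 4, 303-320.

Hofmann, B., B. Kaltenbacher, C. Pöschl, and O. Scherzer (2007). A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems*, 23, 987-1010.

Horowitz, J.L. and S. Lee (2007). Nonparametric instrumental variables estimation of a quantile regression model. *Econometrica*, 75, 1191-1208. Working paper version, May 2006.

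Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Berlin: Springer.

Powell, M.J.D. (1969). A method for nonlinear constraints in minimization problems. In *Optimization*, R. Fletcher, ed., 283-298. London: Academic Press.

Shen, Z., Z. Chen, D. Meunier, I. Steinwart, A. Gretton, and Z. Li (2025). Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389-434.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12, 99-111.
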